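\documentclass[12pt]{article}
\usepackage[a4paper, total={6.8in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mH}{\mathsf{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{How Much Feedback Can Improve the Exponent\\ in Testing Between Two Outlier Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $2^{nR}$ memoryless sources is probed $n$ times. One source, at a random position, responds to the probing action through channel $Q_0$ or $Q_1$, depending on the hypothesis. All others respond through channel $P$. We assume finite alphabets, $Q_0\ll P$, and $Q_0\ll Q_1$. For every $R>0$, with at most one exception, we give a single-letter formula for the Chernoff-Stein exponent when each action may depend on all earlier outputs of all sources, and we prove a strong converse. We also determine the exponent with $L$ rounds per source, and show that feedback gains nothing if all sources must receive the same action. There are channels for which two rounds improve on the passive exponent by an arbitrarily large factor, and channels for which every additional round helps.
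\end{abstract}

\section{Introduction}

Suppose that a discrete memoryless channel is either $Q_0$ (hypothesis $\mH_0$) or $Q_1$ (hypothesis $\mH_1$), and that a tester may use it $n$ times with inputs, or \emph{actions}, of its choice. If the error probability under $\mH_0$ may not exceed a constant $\bar\alpha\in(0,1)$, then the best exponent of the error probability under $\mH_1$ is $\max_u D(Q_{0,u}\|Q_{1,u})$. Hayashi \cite{hayashi} showed that this remains so when the actions may depend on earlier outputs.

Wang \cite{wang} recently considered a passive test in which the relevant sequence is an outlier at an unknown position among $2^{nR}$ sequences. The others, which we call \emph{decoys}, are independent and identically distributed (IID) according to $P$. For probability mass functions (PMFs) with $P\ll Q_1$, he proved that the exponent is
\begin{equation}\label{eq:wang}
\min\Big\{D(Q_0\|Q_1),\ \big(D(Q_0\|P)-R\big)^+ + \min_{T\colon D(T\|P)\le R}D(T\|Q_1)\Big\}.
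\end{equation}
He also pointed out that the converse extends to an outlier that is a channel output for a fixed input sequence. (All logarithms are binary.)

We ask how far this exponent can be raised when the inputs are chosen with feedback. A small example shows that the decoys change the answer. Let every decoy emit fair bits. Under action~1 the outlier emits $0$. Under action~2 it emits $0$ if $\mH_0$ holds and a fair bit if $\mH_1$ holds. For $R<1$, the best exponent without feedback turns out to be $1-R$. Now apply action~2 to each source until it emits a $1$, and action~1 from then on. Declare $\mH_1$ if some source has emitted exactly one $1$. The error probability vanishes under $\mH_0$ and is at most $2^{-n}$ under $\mH_1$. The exponent is thus $1$, as if there were no decoys.

Our main result, Theorem~\ref{thm:main}, is a single-letter expression for the exponent with feedback. It holds for finite alphabets, when $Q_0\ll P$ and $Q_0\ll Q_1$, at all positive rates except at most one. Under the same conditions, Theorem~\ref{thm:rounds} gives the exponent for any number of rounds, and for actions that are common to all sources. Theorem~\ref{thm:examples} shows that neither the gain from feedback nor the number of useful rounds is bounded.

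That feedback can help with more than two hypotheses is known. Nitinawarat, Atia, and Veeravalli \cite{nav} give bounds and an example with three hypotheses. Bergh, Datta, and Salzmann \cite{bds} do so for the Stein exponent between two sets of channels. For a simple null hypothesis and finitely many alternatives, on the other hand, open-loop actions attain the Stein exponent \cite{knm}. Active anomaly search \cite{cohenzhao} aims at locating the outlier among a fixed number of sources. In our problem, locating it takes a positive fraction of the probes or is impossible. The tester must therefore act while exponentially many decoys still resemble the outlier, and this produces a new term in the exponent.

The passive problem arises from random binning in distributed hypothesis testing \cite{kw}, and is related to channel detection with random codes \cite{wm}. Our final decision follows the rule of \cite{kw,wang}; what we add to the direct part is the choice of actions. The converse in \cite{wang} counts the decoys of each type, but with feedback these counts are under the tester's influence. We show instead that, whatever the strategy, some decoys imitate the outlier up to a stopping time and then move toward $Q_1$. The proof combines the auxiliary-channel argument, used for adaptive tests in \cite{hayashi}, with the truncated second-moment method familiar from the random energy model.

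Section~\ref{sec:result} states the results, and Section~\ref{sec:review} collects standard facts. Section~\ref{sec:escapes} studies the optimization that defines the exponents. Section~\ref{sec:ensembles} describes the decoys under an arbitrary strategy. Sections~\ref{sec:direct} and~\ref{sec:converse} contain the direct and converse proofs, Section~\ref{sec:examples} the examples, and Section~\ref{sec:final} some remarks.

\section{Setup and Results}\label{sec:result}

Let $\mathcal U$ and $\mathcal X$ be finite. A channel $W$ assigns a PMF $W_u$ on $\mathcal X$ to each action $u\in\mathcal U$. Throughout, $P,Q_0,Q_1$ are channels such that
\begin{equation}\label{eq:ac}
Q_{0,u}\ll P_u\quad\text{and}\quad Q_{0,u}\ll Q_{1,u}\qquad\text{for all }u\in\mathcal U.
\end{equation}
There are $M=\lceil 2^{nR}\rceil$ sources, with $R>0$, and the index $K$ of the outlier is uniform. Probing a decoy with action $u$ returns a fresh sample of $P_u$. Probing the outlier returns a fresh sample of $Q_{0,u}$ under $\mH_0$ and of $Q_{1,u}$ under $\mH_1$.

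The tester repeatedly selects a source and a nonempty list of actions, applies them, and then sees the outputs. We call this a \emph{round} of that source. The source, the list, and its length may depend on all earlier outputs and on private randomness. When every source has been probed exactly $n$ times, the tester decides.

Let $p_L(n,\bar\alpha)$ be the least error probability under $\mH_1$ among strategies that use at most $L$ rounds per source and err with probability at most $\bar\alpha$ under $\mH_0$. The value $L=\infty$ means unrestricted feedback. Define $p_{\rm com}(n,\bar\alpha)$ likewise for strategies that, $n$ times, choose one action based on all earlier outputs and apply it to every source.

For a nonnegative vector $a$ on $\mathcal U$, write $|a|=\sum_u a(u)$ and $D(T\|W|a)=\sum_u a(u)D(T_u\|W_u)$. We use the conventions $0\cdot\infty=0$ and $\min\emptyset=\infty$. Define
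\begin{gather}
d(a)\triangleq D(Q_0\|P|a),\qquad c(a)\triangleq D(Q_0\|Q_1|a),\\
B(r)\triangleq\max_u\ \min_{T_u\colon D(T_u\|P_u)\le r}D(T_u\|Q_{1,u}),\qquad
R_0\triangleq\max_u\,\log\frac1{P_u(\supp Q_{1,u})}.\label{eq:B}
\end{gather}
The function $B$ is the Hoeffding exponent between the channels $P$ and $Q_1$ \cite{hayashi}. For a PMF $\pi$ on $\mathcal U$, let
\begin{equation}\label{eq:G}
G(\pi,R)\triangleq\min\big\{t\,c(\pi)+(1-t)B(r)\colon\ t\in[0,1],\ r\ge0,\ t\,d(\pi)+(1-t)r\le R\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ac}, $R>0$, and $R\ne R_0$. For every $\bar\alpha\in(0,1)$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log p_\infty(n,\bar\alpha)=-\theta^*(R),
\end{equation}
where
\begin{equation}\label{eq:theta}
\theta^*(R)\triangleq\sup_\pi\ \min\big\{c(\pi),\ \big(d(\pi)-R\big)^++G(\pi,R)\big\}.
\end{equation}
\end{theorem}

\begin{remark}
If $P_u\ll Q_{1,u}$ for all $u$, then $R_0=0$ and no rate is excluded. If there is only one action, then $B$ is convex and $c\ge B(d)$, so $G=B$ and \eqref{eq:theta} becomes \eqref{eq:wang}.
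\end{remark}

The result for finitely many rounds needs one more notion.

\begin{definition}
A \emph{schedule} with $m$ rounds is a tuple $\ba=(a_1,\dots,a_m)$ of nonzero nonnegative vectors on $\mathcal U$ with $\sum_\ell|a_\ell|=1$. Put $A_\ell=a_1+\dots+a_\ell$ and $A_0=0$. An \emph{escape} is a triple $(\ell,T,r)$ consisting of a round $\ell\le m$, a channel $T$, and a number $r\ge0$. Its \emph{rate} and \emph{cost} are
\begin{align}
\text{rate}&=d(A_{\ell-1})+D(T\|P|a_\ell)+(1-|A_\ell|)\,r,\\
\text{cost}&=c(A_{\ell-1})+D(T\|Q_1|a_\ell)+(1-|A_\ell|)\,B(r).
\end{align}
Let $h(\ba,R)$ be the least cost of an escape of rate at most $R$, and let
\begin{equation}
\Theta(\ba,R)\triangleq\min\big\{c(A_m),\ \big(d(A_m)-R\big)^++h(\ba,R)\big\}.
\end{equation}
For $L\in\{1,2,\dots,\infty\}$, let $E_L(R)$ be the supremum of $\Theta(\ba,R)$ over all schedules with at most $L$ rounds.
\end{definition}

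An escape describes a source that looks like $Q_0$ before round $\ell$, looks like $T$ during that round, and afterwards stays within divergence $r$ of $P$. If the rate is below $R$, such behavior is common among the decoys. The cost is the exponent with which a $Q_1$-outlier behaves in this way.

\begin{theorem}\label{thm:rounds}
Assume \eqref{eq:ac}, $R>0$, and $R\ne R_0$. For every $\bar\alpha\in(0,1)$ and $L\in\{1,2,\dots,\infty\}$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log p_L(n,\bar\alpha)=-E_L(R),\qquad
\lim_{n\to\infty}\frac1n\log p_{\rm com}(n,\bar\alpha)=-E_1(R).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rounds}]
Sections~\ref{sec:direct} and~\ref{sec:converse} establish Theorem~\ref{thm:rounds}. Theorem~\ref{thm:main} follows because $E_\infty=\theta^*$ by Proposition~\ref{prop:single}.
\end{proof}

\begin{remark}
The exponent
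\[
E_1(R)=\sup_\pi\min\Big\{c(\pi),\ \big(d(\pi)-R\big)^++\min_{T\colon D(T\|P|\pi)\le R}D(T\|Q_1|\pi)\Big\}
\]
is the conditional form of \eqref{eq:wang}, optimized over the input type. It is attained without any feedback.
\end{remark}

For the examples, let $\mathcal U=\{1,2\}$ and $\mathcal X=\{0,1\}$, and consider the channels
\begin{equation}\label{eq:example}
P_1=P_2=Q_{1,2}=\mathrm{Ber}(1/2),\qquad Q_{0,1}=Q_{1,1}=\mathrm{Ber}(\xi),\qquad Q_{0,2}=\mathrm{Ber}(q),
\end{equation}
with $q,\xi\in[0,1/2)$. Put $\kappa=D(Q_{0,2}\|P_2)\in(0,1]$.

\begin{theorem}\label{thm:examples}
\textup{(a)} For the channels \eqref{eq:example} with $\xi=0$, every $R\in(0,1)$, and every finite $L$,
\begin{equation}\label{eq:EL}
E_L(R)=\kappa\,\min\big\{1,\ (1-R)(1+\kappa+\dots+\kappa^{L-1})\big\}.
\end{equation}

\textup{(b)} For fixed $q$, $R\in(0,1)$, and finite $L$, the exponent $E_L(R)$ of \eqref{eq:example} tends to \eqref{eq:EL} as $\xi\downarrow0$.

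\textup{(c)} For every $\Delta\ge2$ there are channels satisfying \eqref{eq:ac}, with two actions and four outputs, and a positive rate $R\neq R_0$, such that $E_1(R)\le2$ and $E_2(R)\ge\Delta/10$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:examples}.
\end{proof}

\begin{remark}
The case $q=\xi=0$ is the example of the introduction, where $E_L(R)=\min\{1,L(1-R)\}$. By (b), the ratio $\theta^*/E_1$ is unbounded even among binary channels with strictly positive entries.

If $\xi=0$ and $\kappa<R<1$, then \eqref{eq:EL} is strictly increasing in $L$, with limit $\theta^*(R)=\kappa(1-R)/(1-\kappa)<\kappa$. So no bounded number of rounds is optimal. The same case shows that $G(\pi,R)$ in \eqref{eq:theta} cannot be replaced by $B(R)$, since that would give $\kappa$.
\end{remark}

\section{Review of Types and Likelihood Ratios}\label{sec:review}

Let $p_{\min}$ be the smallest positive entry of $P$. By \eqref{eq:ac}, there is a constant $C$ such that $c(a),d(a)\le C|a|$ for all $a$.

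Relative entropy is convex and lower semicontinuous. Hence $B$ is convex, nonincreasing, and lower semicontinuous. It is constant for $r\ge\log(1/p_{\min})$, so the minima defining $G$ and $h$ are over compact sets and are attained when these sets are nonempty. By the same compactness, $G(\pi,\cdot)$ is lower semicontinuous.

The least value of $D(T_u\|P_u)$ over $T_u\ll Q_{1,u}$ is $-\log P_u(\supp Q_{1,u})$. Therefore $B(r)<\infty$ if and only if $r\ge R_0$. We let $T^r$ be a channel whose rows attain the inner minima in \eqref{eq:B}, so that
\begin{equation}\label{eq:Tr}
D(T^r_u\|P_u)\le r,\qquad D(T^r_u\|Q_{1,u})\le B(r)\qquad\text{for all }u.
\end{equation}

\begin{proposition}[{\cite[Ch.~2]{ck}}]\label{prop:types}
Suppose that a channel $W$ is used on a fixed list of at most $n$ actions, in which $u$ occurs $na(u)$ times. The output has at most $(n+1)^{|\mathcal U||\mathcal X|}$ possible conditional types, and conditional type $T$ has probability at most $2^{-nD(T\|W|a)}$.
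\end{proposition}

Now fix a deterministic strategy and number its probes $i=1,\dots,N$, where $N=nM$. Probe $i$ applies action $U_i$ to source $J_i$ and returns $X_i$. Both $U_i$ and $J_i$ are functions of $X^{i-1}$. If a round starts at probe $i$, then its whole list of actions is a function of $X^{i-1}$. Martingales and stopping times refer to the filtration generated by $X_1,X_2,\dots$

Let $\PP$ be the law of $X^N$ when all $M$ sources are decoys. Let $\PP_0$ be the joint law of $(K,X^N)$ under $\mH_0$, and $\PP_{0,k}$ the law given $K=k$. Expectations are denoted by $\EE$, $\EE_0$, and $\EE_{0,k}$. On the support of $\PP$, which has $\PP_0$-probability one, put
\begin{equation}
\Lambda_{s,j}\triangleq\prod_{i\colon J_i=j}\frac{Q_{s,U_i}(X_i)}{P_{U_i}(X_i)},\qquad Z_s\triangleq\frac1M\sum_{j=1}^M\Lambda_{s,j},\qquad s\in\{0,1\}.
\end{equation}
A string in this support has probability $Z_s\cdot\PP(x^N)$ under $\mH_s$.

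\begin{proposition}\label{prop:mart}
There is a constant $v$, depending only on $P$ and $Q_1$, with the following property. Fix $j$ and $W\in\{P,Q_1\}$. Suppose that, whenever $J_i=j$, the conditional PMF of $X_i$ given $X^{i-1}$ is some $T_i\ll W_{U_i}$. Then, for every $\epsilon>0$,
\[
\Pr\Bigg[\max_{i'\le N}\sum_{i\le i'\colon J_i=j}\bigg(\log\frac{T_i(X_i)}{W_{U_i}(X_i)}-D(T_i\|W_{U_i})\bigg)>n\epsilon\Bigg]\le\frac{v}{n\epsilon^2}.
\]
\end{proposition}

\begin{proof}
Let $v$ bound $\sum_xT(x)\log^2(T(x)/W_u(x))$ over both choices of $W$, all $u$, and all PMFs $T\ll W_u$. The sums form a martingale. Only $n$ probes have $J_i=j$, so its final variance is at most $nv$. Kolmogorov's maximal inequality gives the claim.
\end{proof}

\section{Schedules and Escapes}\label{sec:escapes}

The functions $E_L$ are nonincreasing. The converse needs their left continuity.

\begin{proposition}\label{prop:cont}
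If $R>0$ and $R\ne R_0$, then $\lim_{\rho\uparrow R}E_L(\rho)=E_L(R)$ for every $L\le\infty$.
\end{proposition}

\begin{proof}
Fix a small $\gamma>0$. We choose $\rho<R$, and turn each schedule $\ba=(a_1,\dots,a_m)$ into a schedule $\ba'$ with at most $m$ rounds, so that $\Theta(\ba,\rho)\le\Theta(\ba',R)+O(\gamma)$ uniformly in $\ba$. This proves the claim.

\textbf{Case 1:} $R>R_0$. Let $\rho=(R+\gamma R_0)/(1+\gamma)$, and let $k$ be the first index with $(1+\gamma)|A_k|\ge1$. The schedule $\ba'$ has $k$ rounds: $a'_\ell=(1+\gamma)a_\ell$ for $\ell<k$, and $a'_k=\lambda(1+\gamma)a_k$, where $\lambda\in(0,1]$ makes the total mass one.

Take an escape $(\ell,T,r)$ of $\ba'$ with rate at most $R$ and cost $\eta$. If $\ell<k$, replace $r$ by $(wr+\gamma R_0)/(w+\gamma)$, where $w=1-|A'_\ell|$. If $\ell=k$, replace $T$ by $\lambda T+(1-\lambda)T^{R_0}$ and $r$ by $R_0$. In both cases, the mass $\gamma$ that was cut off from $(1+\gamma)\ba$ is filled at rate at most $R_0$ and cost at most $B(R_0)$ per unit. By convexity, the new triple is an escape of $\ba$ with rate at most $\rho$ and cost at most $(\eta+\gamma B(R_0))/(1+\gamma)$. Also $c(A'_k)\ge c(A_m)-\gamma C$ and $d(A'_k)\ge d(A_m)-\gamma C$. Hence
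\[
\Theta(\ba,\rho)\le\Theta(\ba',R)+\gamma C+(R-\rho)+\gamma B(R_0).
\]

\textbf{Case 2:} $R<R_0$. Let $\rho=(R-\gamma R_0)/(1-\gamma)$, and let $u_0$ attain the maximum defining $R_0$. Obtain $\ba'$ by multiplying $\ba$ by $1-\gamma$ and adding mass $\gamma$ on $u_0$ to the last round.

In an escape of $\ba'$ with finite cost, the added mass contributes at least $\gamma R_0$ to the rate. If that rate is at most $R$, the same triple therefore has rate at most $\rho$ for $\ba$. It follows that $h(\ba',R)\ge(1-\gamma)h(\ba,\rho)$. By \eqref{eq:ac} we have $D(Q_{0,u_0}\|P_{u_0})\ge R_0$, so $d(A'_m)-R\ge(1-\gamma)(d(A_m)-\rho)$. Finally $c(A'_m)\ge(1-\gamma)c(A_m)$. Thus $\Theta(\ba',R)\ge(1-\gamma)\Theta(\ba,\rho)\ge\Theta(\ba,\rho)-\gamma C$.
\end{proof}

The next proposition shows that, with unlimited rounds, one may use the same mixture of actions in every round of the schedule.

\begin{proposition}\label{prop:single}
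For $R>0$ and $2\le L<\infty$,
\begin{equation}\label{eq:sandwich}
\frac{L-1}{L}\,\theta^*\Big(\frac{LR}{L-1}\Big)\le E_L(R)\le\theta^*(R).
\end{equation}
Consequently $E_\infty(R)=\theta^*(R)$.
\end{proposition}

\begin{proof}
For the lower bound, take $a_\ell=\pi/L$ for all $\ell\le L$. Given an escape $(\ell,T,r)$, put $t=(\ell-1)/(L-1)$ and drop the terms that involve $T$. The rate is then at least $\frac{L-1}L\big(t\,d(\pi)+(1-t)r\big)$, and the cost is at least $\frac{L-1}L\big(t\,c(\pi)+(1-t)B(r)\big)$. So $h(\ba,R)\ge\frac{L-1}LG\big(\pi,\frac{LR}{L-1}\big)$, which gives the lower bound. The function $\theta^*$ is a supremum of lower semicontinuous functions, so the last assertion follows from \eqref{eq:sandwich} on letting $L\to\infty$.

For the upper bound, fix a schedule $\ba$ with $m$ rounds and write $h=h(\ba,R)$. For $t\in[0,1]$, let $A(t)=A_{\ell-1}+\lambda a_\ell$, with $\ell$ and $\lambda\in[0,1]$ chosen so that $|A(t)|=t$. Applying convexity and \eqref{eq:Tr} to the escape $(\ell,\lambda Q_0+(1-\lambda)T^r,r)$ gives
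\begin{equation}\label{eq:path}
d(A(t))+(1-t)r\le R\quad\Longrightarrow\quad h\le c(A(t))+(1-t)B(r).
\end{equation}
In particular $h\le B(R)$. We also have
\begin{equation}\label{eq:large}
d(\pi)\ge R\quad\Longrightarrow\quad G(\pi,R)\ge\min\{c(\pi),B(R)\},
\end{equation}
because every feasible pair in \eqref{eq:G} with $t<1$ then has $r\le R$. If $d(A_m)\ge R$, these two facts show that $\pi=A_m$ achieves at least $\Theta(\ba,R)$ in \eqref{eq:theta}.

Suppose now that $d(A_m)<R$. Taking $t=1$ in \eqref{eq:path} gives $h\le c(A_m)$, so $\Theta(\ba,R)=h$. The set $\Pi$ of PMFs $\pi$ with $c(\pi)\ge h$ is compact and nonempty. It suffices to find $\pi\in\Pi$ with $G(\pi,R)\ge h$. By \eqref{eq:large}, we may assume that $d(\pi)<R$ throughout $\Pi$.

Let $\pi^*$ maximize $(c(\pi)-h)/(R-d(\pi))$ over $\Pi$, and let $\mu\ge0$ be the maximum. Then
\begin{equation}\label{eq:line}
c(\pi)+\mu\,d(\pi)\le h+\mu R\qquad\text{for every PMF }\pi,
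\end{equation}
with equality at $\pi^*$. This is clear for $\pi\in\Pi$, and for all $\pi$ if $\mu=0$. If $\mu>0$, then $c(\pi^*)>h$, so $(1-\lambda)\pi^*+\lambda\pi\in\Pi$ for small $\lambda>0$, and \eqref{eq:line} follows by linearity.

Assume that $G(\pi^*,R)<h$, and let $(t^*,r)$ attain the minimum in \eqref{eq:G}. Since $c(\pi^*)\ge h$, we have $t^*<1$ and $B(r)<h\le B(R)$. Hence $r>R$. Add $\mu$ times the constraint in \eqref{eq:G} to the objective, and use the equality in \eqref{eq:line}. This yields
\begin{equation}\label{eq:below}
B(r)+\mu r<h+\mu R.
\end{equation}
The continuous function $t\mapsto d(A(t))+(1-t)r$ exceeds $R$ at $0$ and is below $R$ at $1$. So it equals $R$ at some $t\in(0,1)$. At that point, \eqref{eq:path}, \eqref{eq:line}, and \eqref{eq:below} give
\[
h+\mu R\le c(A(t))+\mu\,d(A(t))+(1-t)\big(B(r)+\mu r\big)<h+\mu R,
\]
a contradiction.
\end{proof}

\section{Ensembles Under Feedback}\label{sec:ensembles}

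Fix a deterministic strategy. The rounds of source $j$ define a random schedule $\ba(j)$, in which $na_\ell(u)$ is the number of times that action $u$ is used in round $\ell$ of that source. The following proposition takes the place of the typical ensembles of \cite{wang}. It says that, if the schedule applied to the outlier admits a cheap escape, then the decoys make $Z_1$ large.

\begin{proposition}\label{prop:key}
Fix $\eta\in[0,\infty)$ and $\rho,\epsilon>0$ with $\rho+\epsilon<R$. Uniformly over all deterministic strategies,
\begin{equation}\label{eq:key}
\lim_{n\to\infty}\PP_0\big[h(\ba(K),\rho)\le\eta,\ Z_1<2^{-n(\eta+2\epsilon)}\big]=0.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Auxiliary laws.} Consider the first round $\ell$ of source $j$ that admits an escape $(\ell,T,r)$ with rate at most $\rho$ and cost at most $\eta$. Select one such escape by a fixed rule that depends on $a_1,\dots,a_\ell$. Let $\tau_j$ be the total number of probes made before this round, with $\tau_j=\infty$ if there is no such round. Rate and cost depend only on $a_1,\dots,a_\ell$, so $\tau_j$ is a stopping time. It is finite exactly when $h(\ba(j),\rho)\le\eta$.

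For a probe $i$ of source $j$, define
\[
T_i\triangleq\begin{cases}Q_{0,U_i}&\text{if }i\le\tau_j,\\ T_{U_i}&\text{if $i$ belongs to round $\ell$},\\ T^r_{U_i}&\text{if $i$ belongs to a later round}.\end{cases}
\]
This PMF is a function of $X^{i-1}$. It is absolutely continuous with respect to both $P_{U_i}$ and $Q_{1,U_i}$. On $\{\tau_j<\infty\}$, \eqref{eq:Tr} gives
\begin{equation}\label{eq:budget}
\sum_{i\colon J_i=j}D(T_i\|P_{U_i})\le n\rho,\qquad\sum_{i\colon J_i=j}D(T_i\|Q_{1,U_i})\le n\eta.
\end{equation}
Let
\[
\Gamma_j(i')\triangleq\prod_{i\le i'\colon J_i=j}\frac{T_i(X_i)}{P_{U_i}(X_i)},
\]
and let $\sigma_j$ be the first time at which $\Gamma_j$ exceeds $2^{n(\rho+\epsilon)}$, or $\infty$ if it never does. On $\{\tau_j<\sigma_j\}$ set
\[
Y_j\triangleq\Gamma_j(\tau_j),\qquad Y'_j\triangleq\Gamma_j(\sigma_j\wedge N),
\]
and set $Y_j=Y'_j=0$ elsewhere. Both variables lie in $[0,b]$, where $b=2^{n(\rho+\epsilon)}/p_{\min}$. Note that $b/M$ tends to zero exponentially. Put $\delta=n^{-1/2}$.

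\emph{Step 1: enough sources reach the start of an escape.} Up to time $\tau_k$, the process $\Gamma_k$ is the likelihood ratio of $\PP_{0,k}$ to $\PP$. By \eqref{eq:budget} and Proposition~\ref{prop:mart},
\begin{equation}\label{eq:s1a}
\PP_{0,k}[\sigma_k\le\tau_k<\infty]\le\frac v{n\epsilon^2}.
\end{equation}
Let $S_k=\frac1M\sum_jY_j\one\{\tau_j\le\tau_k\}$, which is known at time $\tau_k$. Changing measure at that time, we get
\begin{equation}\label{eq:s1b}
\PP_0[\tau_K<\sigma_K,\ S_K\le\delta]=\EE\bigg[\frac1M\sum_kY_k\one\{S_k\le\delta\}\bigg]\le\delta.
\end{equation}
The inequality holds pointwise. Indeed, among the indices that contribute to the sum, take one with the largest $\tau_k$. The normalized sum is at most $S_k$ for that index, and $S_k\le\delta$.

Since $Y_K/M\le\delta/4$ for large $n$, \eqref{eq:s1a} and \eqref{eq:s1b} imply
\begin{equation}\label{eq:s1}
\PP_0\bigg[\tau_K<\infty,\ \frac1M\sum_{j\ne K}Y_j\le\frac{3\delta}4\bigg]\le\delta+\frac v{n\epsilon^2}.
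\end{equation}

\emph{Step 2: their weight persists.} Fix $k$. Under $\PP_{0,k}$, each $\Gamma_j$ with $j\ne k$ is a nonnegative martingale with mean one, and
\[
Y'_j-Y_j=\sum_{i=1}^N\one\{\tau_j<i\le\sigma_j\}\big(\Gamma_j(i)-\Gamma_j(i-1)\big)
\]
is a sum of martingale differences. At each probe, at most one of the $\Gamma_j$ changes. The variables $Y'_j-Y_j$, $j\neq k$, are therefore orthogonal, even though the strategy may make them dependent. Optional stopping gives
\[
\EE_{0,k}\big[(Y'_j-Y_j)^2\big]\le b\,\EE_{0,k}[Y'_j+Y_j]\le2b.
\]
By Chebyshev's inequality,
\begin{equation}\label{eq:s2}
\PP_{0,k}\bigg[\Big|\frac1M\sum_{j\ne k}(Y'_j-Y_j)\Big|>\frac\delta4\bigg]\le\frac{32\,b}{M\delta^2}.
\end{equation}

\emph{Step 3: most of this weight supports $\mH_1$.} Let
\[
\mathcal G_j\triangleq\big\{\sigma_j=\infty,\ \Gamma_j(N)\le2^{n(\eta+\epsilon)}\Lambda_{1,j}\big\}.
\]
Whether $\mathcal G_j$ occurs is known at time $\sigma_j\wedge N$. For $j\ne k$, let $\widetilde\PP$ be the law with density $\Gamma_j(N)$ with respect to $\PP_{0,k}$. Under $\widetilde\PP$, the outputs of source $j$ have conditional PMFs $T_i$. A change of measure at time $\sigma_j\wedge N$ gives
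\[
\EE_{0,k}\big[Y'_j\one\{\mathcal G_j^{\rm c}\}\big]=\widetilde\PP[\tau_j<\sigma_j,\ \mathcal G_j^{\rm c}]\le\frac{2v}{n\epsilon^2}.
\]
The inequality follows from \eqref{eq:budget} and Proposition~\ref{prop:mart}, used with $W=P$ and with $W=Q_1$. By Markov's inequality,
\begin{equation}\label{eq:s3}
\PP_{0,k}\bigg[\frac1M\sum_{j\ne k}Y'_j\one\{\mathcal G_j^{\rm c}\}>\frac\delta4\bigg]\le\frac{8v}{n\epsilon^2\delta}.
\end{equation}

The bounds in \eqref{eq:s1}, \eqref{eq:s2}, and \eqref{eq:s3} tend to zero and do not depend on the strategy. If $\tau_K<\infty$ and none of the three events occurs, then for large $n$
\[
Z_1\ge2^{-n(\eta+\epsilon)}\cdot\frac1M\sum_{j\ne K}Y'_j\one\{\mathcal G_j\}\ge\frac\delta4\,2^{-n(\eta+\epsilon)}\ge2^{-n(\eta+2\epsilon)}.\qedhere
\]
\end{proof}

When the actions are common, the same conclusion holds with the whole action sequence treated as a single round.

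\begin{proposition}\label{prop:common}
Uniformly over deterministic common-action strategies, \eqref{eq:key} also holds with $\ba(K)$ replaced by the one-round schedule $(\pi)$, where $\pi$ is the type of the action sequence.
\end{proposition}

\begin{proof}
Condition on $K=k$. Draw in advance an independent output for every decoy, time, and action. Fix a sequence $u^n$ whose type $\pi$ satisfies $h((\pi),\rho)\le\eta$, and choose $T$ with $D(T\|P|\pi)\le\rho$ and $D(T\|Q_1|\pi)\le\eta$. Along $u^n$, let $\Gamma_j$ and $\Lambda_{1,j}$ be the likelihood ratios of $T$ to $P$ and of $Q_1$ to $P$ for decoy $j$. The variables
\[
V_j\triangleq\Gamma_j\,\one\big\{\Gamma_j\le2^{n(\rho+\epsilon)},\ \Gamma_j\le2^{n(\eta+\epsilon)}\Lambda_{1,j}\big\},\qquad j\ne k,
\]
are IID in $[0,2^{n(\rho+\epsilon)}]$. By Proposition~\ref{prop:mart}, their mean is at least $1-2v/(n\epsilon^2)$.

For large $n$, the multiplicative Chernoff bound shows that $\sum_{j\neq k}V_j<M/4$ has probability at most $\exp(-M2^{-n(\rho+\epsilon)}/16)$. This is doubly exponentially small, so we may take a union bound over the at most $|\mathcal U|^n$ sequences. Outside the union, $Z_1\ge\frac14\,2^{-n(\eta+\epsilon)}$ whenever the strategy selects one of these sequences.
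\end{proof}

\section{Proof of Direct Part}\label{sec:direct}

Fix a schedule $\ba=(a_1,\dots,a_m)$ with $m\le L$. Choose schedules $\ba^{(n)}\to\ba$ with the same supports and with entries that are multiples of $1/n$. Let $\epsilon_n=n^{-1/2}$.

\paragraph{Probing rule.} The sources are treated separately, and each starts as a \emph{suspect}. In round $\ell$, a suspect receives each action $u$ exactly $na^{(n)}_\ell(u)$ times. Let $\hat T_\ell$ be the conditional type of the outputs. The source remains a suspect if $D(\hat T_\ell\|Q_0|a_\ell^{(n)})\le\epsilon_n$. If this test fails in round $\ell$, compute
\[
S=\sum_{k\le\ell}D\big(\hat T_k\big\|P\big|a_k^{(n)}\big)
\]
and proceed as follows.
\begin{itemize}
\item If $S>R+\epsilon_n$, the source is \emph{flagged}. Any remaining probes are spent in one round and ignored.
\item If $S\le R+\epsilon_n$ and $\ell=m$, the source is \emph{cleared}.
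\item Otherwise let $r=(R+\epsilon_n-S)/(1-|A^{(n)}_\ell|)$. Spend all remaining probes, in one round, on an action $u$ that attains the maximum in $B(r)$. If the type $\hat T$ of these outputs satisfies $D(\hat T\|P_u)\le r$, the source is cleared. If not, it is flagged.
\end{itemize}
No source has more than $m$ rounds. For $m=1$, all sources can be given the same fixed action sequence.

\paragraph{Decision rule.} Declare $\mH_0$ if some source is still a suspect at the end and no source is flagged. Otherwise declare $\mH_1$.

\medskip
The outcome for a source is determined by its record of conditional types, and there are polynomially many records. By Proposition~\ref{prop:types}, a source with channel $W$ produces a given record with probability at most $2^{-nF}$, where $F$ is the sum of the weighted divergences of its types from $W$.

\paragraph{Error under $\mH_0$.} The outlier ceases to be a suspect with probability at most $\mathrm{poly}(n)\,2^{-n\epsilon_n}$. A flagged record has total divergence above $R+\epsilon_n$ from $P$. So some decoy is flagged with probability at most $M\,\mathrm{poly}(n)\,2^{-n(R+\epsilon_n)}$. Both bounds tend to zero.

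\paragraph{Error under $\mH_1$.} If a source passes round $k$, then $\hat T_k$ is within $o(1)$ of $Q_0$ on the support of $a_k$, by Pinsker's inequality. An error requires that the outlier not be flagged, which leaves two cases.

\textbf{Case 1:} the outlier remains a suspect. This has probability at most $2^{-n(c(A_m)-o(1))}$.

\textbf{Case 2:} the outlier is cleared and some decoy remains a suspect. These two events are independent given $K$. By the union bound, the second has probability at most $2^{-n((d(A_m)-R)^+-o(1))}$.

For the first event, consider a cleared record that failed in round $\ell$, and set $r=0$ if $\ell=m$. It satisfies $S+(1-|A_\ell^{(n)}|)r\le R+\epsilon_n$. By the choice of $u$, its total divergence from $Q_1$ is at least
\begin{equation}\label{eq:cleared}
\sum_{k\le\ell}D\big(\hat T_k\big\|Q_1\big|a_k^{(n)}\big)+\big(1-|A_\ell^{(n)}|\big)B(r).
\end{equation}
Any sequence of cleared records, with $n\to\infty$, has a subsequence along which $\ell$ is constant and $(\hat T_\ell,r)$ converges. By lower semicontinuity, the limit is an escape of $\ba$ with rate at most $R$, whose cost is at most the lower limit of \eqref{eq:cleared}. The probability that the outlier is cleared therefore has exponent at least $h(\ba,R)$.

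The two cases together give an exponent of at least $\Theta(\ba,R)$. Taking the supremum over $\ba$ proves the direct part of Theorem~\ref{thm:rounds}.

\section{Proof of Converse Part}\label{sec:converse}

Fix $\rho\in(0,R)$ and $\epsilon\in(0,R-\rho)$. Consider first a deterministic strategy with at most $L$ rounds per source. Let $\pi$ be the type of the $n$ actions applied to the outlier, and let $h=h(\ba(K),\rho)$. Below, ``with high probability'' means with $\PP_0$-probability tending to one uniformly over such strategies.

By Proposition~\ref{prop:mart}, with high probability,
\begin{equation}\label{eq:lln}
\Lambda_{0,K}\le2^{n(d(\pi)+\epsilon)},\qquad\frac{\Lambda_{0,K}}{\Lambda_{1,K}}\le2^{n(c(\pi)+\epsilon)}.
\end{equation}
We bound the likelihood ratio $Z_0/Z_1$ in two ways. First,
\[
\EE_0\bigg[\frac{\Lambda_{1,K}}{\Lambda_{0,K}}\cdot\frac{Z_0}{Z_1}\bigg]\le\EE\bigg[\frac1M\sum_k\Lambda_{1,k}\,\frac{Z_0}{Z_1}\,\one\{Z_1>0\}\bigg]\le\EE[Z_0]=1.
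\]
Markov's inequality and \eqref{eq:lln} show that, with high probability,
\begin{equation}\label{eq:first}
Z_0/Z_1\le2^{n(c(\pi)+2\epsilon)}.
\end{equation}

Second, $\EE_{0,k}[\Lambda_{0,j}]=1$ for $j\ne k$. Markov's inequality and \eqref{eq:lln} thus give, with high probability,
\begin{equation}\label{eq:Z0}
Z_0\le\frac{\Lambda_{0,K}}M+2^{n\epsilon}\le2\cdot2^{n((d(\pi)-\rho)^++\epsilon)}.
\end{equation}
Apply Proposition~\ref{prop:key} to the finitely many values $\eta\in\{0,\epsilon,\dots,\lceil C/\epsilon\rceil\epsilon\}$. With high probability,
\begin{equation}\label{eq:Z1}
h\le C\quad\Longrightarrow\quad Z_1\ge2^{-n(h+3\epsilon)}.
\end{equation}

If $h>C$, then $\Theta(\ba(K),\rho)=c(\pi)$ and we use \eqref{eq:first} alone. Otherwise we use \eqref{eq:first}--\eqref{eq:Z1}. In either case, with high probability,
\begin{equation}
\frac1n\log\frac{Z_0}{Z_1}\le\Theta(\ba(K),\rho)+5\epsilon\le E_L(\rho)+5\epsilon.
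\end{equation}
Let $\alpha$ and $\beta$ be the error probabilities under $\mH_0$ and $\mH_1$. Sum over the output strings on which $\mH_0$ is declared and $Z_0\le2^{n(E_L(\rho)+5\epsilon)}Z_1$. This yields
\begin{equation}\label{eq:conv}
\beta\ge\big(1-\alpha-o(1)\big)\,2^{-n(E_L(\rho)+5\epsilon)}.
\end{equation}
The $o(1)$ term does not depend on the strategy, and \eqref{eq:conv} is linear in $(\alpha,\beta)$. So it also holds for randomized strategies, which are mixtures of deterministic ones. Let $n\to\infty$, then $\epsilon\downarrow0$, and then $\rho\uparrow R$. By Proposition~\ref{prop:cont},
\[
\liminf_{n\to\infty}\frac1n\log p_L(n,\bar\alpha)\ge-E_L(R).
\]

For common actions, repeat the argument with the schedule $(\pi)$ in place of $\ba(K)$, and with Proposition~\ref{prop:common} in place of Proposition~\ref{prop:key}. The resulting bound is $-E_1(R)$. This completes the proof of Theorem~\ref{thm:rounds}.

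\section{Evaluation of the Examples}\label{sec:examples}

We now prove Theorem~\ref{thm:examples}.

\paragraph{Part (a).} Here $d(a)=a(1)+\kappa a(2)$, $c(a)=\kappa a(2)$, $R_0=1$, and $B(1)=0$. Given a schedule with $m\le L$ rounds, write $x_\ell=A_\ell(2)$. An escape $(\ell,T,r)$ of finite cost must have $T_1=Q_{1,1}$ if $a_\ell(1)>0$, and $r\ge1$ if $\ell<m$. Its rate is therefore at least $1+\kappa x_{\ell-1}-x_\ell$, and its cost is at least $\kappa x_{\ell-1}$. The escape $(\ell,Q_1,1)$ attains both values. So round $\ell$ admits an escape of finite cost and rate at most $R$ exactly when
\begin{equation}\label{eq:open}
x_\ell\ge1-R+\kappa x_{\ell-1}.
\end{equation}
Define the increasing sequence $y_0=0$, $y_\ell=1-R+\kappa y_{\ell-1}$. We must show that $E_L(R)=\kappa\min\{1,y_L\}$.

For the upper bound, note that $\Theta(\ba,R)\le\kappa x_m\le\kappa$. If \eqref{eq:open} never holds, then $x_m\le y_m\le y_L$ by induction. Otherwise let $\ell$ be the first round in which it holds, and put $z=1-R+\kappa x_{\ell-1}$. Then $x_{\ell-1}\le y_{\ell-1}$ and $z\le\min\{x_m,y_\ell\}$, so
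\[
\Theta(\ba,R)\le\big(1-R-(1-\kappa)x_m\big)^++\kappa x_{\ell-1}\le\max\{\kappa x_{\ell-1},\kappa z\}\le\kappa y_L.
\]

For the lower bound, fix $0<\lambda<\min\{1,1/y_L\}$. Take $x_\ell=\lambda y_\ell$ for $\ell\le L$, and put the remaining mass on action~1 in the last round. Then \eqref{eq:open} never holds, so $h(\ba,R)=\infty$ and $\Theta(\ba,R)=\kappa\lambda y_L$. Letting $\lambda$ increase to its bound proves \eqref{eq:EL}.

\paragraph{Part (b).} Making $\xi$ positive does not change $c$ and does not increase $d$. The escape $(\ell,Q_1,1)$ keeps its cost, and its rate does not increase. The upper bound of part~(a) therefore holds for every $\xi$.

Now fix the schedule used for the lower bound. Suppose that $h(\ba,R)$ stays bounded along a sequence $\xi\downarrow0$. We may take the optimal escapes to have $r\le1$, and pass to a subsequence along which $\ell$ is constant and $T$, $r$, and $T^r$ converge. Relative entropy is jointly lower semicontinuous, so the limit is an escape of finite cost and rate at most $R$ for $\xi=0$. No such escape exists. Hence $\Theta(\ba,R)=\kappa\lambda y_L$ for all small $\xi$, and the claim follows.

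\paragraph{Part (c).} Let $P_1$, $P_2$, and $Q_{0,2}$ be uniform on four letters, and let
\[
Q_{0,1}=Q_{1,1}=\Big(\frac34,\frac14,0,0\Big),\qquad Q_{1,2}=\Big(\frac{1-\zeta}3,\frac{1-\zeta}3,\frac{1-\zeta}3,\zeta\Big).
\]
Choose $\zeta\in(0,1/4)$ so that $D(Q_{0,2}\|Q_{1,2})=\Delta$, and let $R=1-1/\Delta$. Then $R_0=1$ and $c(a)=\Delta\,a(2)$. Also $d(a)=d_1a(1)$, where $1.18<d_1<1.19$.

Consider a one-round schedule $(\pi)$. If $\pi(2)\le2/\Delta$, then $c(\pi)\le2$. Otherwise take $T_1=(\frac12,\frac12,0,0)$ and $T_2=Q_{1,2}$. Since $D(Q_{1,2}\|P_2)\le\log\frac43<\frac12$, this escape has rate at most $1-\pi(2)/2\le R$. Its cost is at most $\frac12\log\frac43<1$, and $(d(\pi)-R)^+<1$. Hence $E_1(R)\le2$.

With two rounds, put mass $0.9$ on action~1 in the first and mass $0.1$ on action~2 in the second. An escape of finite cost in the first round has rate at least $1>R$. An escape in the second round has rate at least $0.9\,d_1>R$. So $h=\infty$ and $E_2(R)\ge\Delta/10$.

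\section{Final Remarks}\label{sec:final}

The strategy of Section~\ref{sec:direct} steers each source by its own outputs only, and reduces each source to one of three labels. The converse allows the tester to use the outputs of all sources and to visit the sources in any order. Under the assumptions of Theorem~\ref{thm:rounds}, feedback from one source to another thus adds nothing to the exponent, for any number of rounds. The entire gain over the passive exponent comes from changing the action for a source once that source stops resembling $Q_0$. With a common input sequence, as in the conditional model mentioned in \cite{wang}, the passive exponent cannot be improved by choosing the inputs adaptively.

At the excluded rate $R=R_0>0$, our proofs place the lower and upper limits of $-\frac1n\log p_L(n,\bar\alpha)$ between $E_L(R_0)$ and $\lim_{\rho\uparrow R_0}E_L(\rho)$. We have not determined the exponent there.

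\end{document}
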